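\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lrin}{\gamma_w}
\newcommand{\lrout}{\gamma_\theta}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}

\title{Convergence under Partial Personalization:\\ One Short Proof for Exact and Inexact Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Mishchenko, Islamov, Gorbunov and Horv\'ath for partially personalized Federated Learning. The theorem says that their method FFGG reaches a squared residual of order $1/R$ within $R$ rounds, however heterogeneous the data, whether clients fine-tune exactly or take logarithmically many local steps. The original analysis of local steps sums the errors over all rounds and then has to bound the whole trajectory. We need neither step: if the claimed rate failed, the mean squared distance to a solution would drop in every round until it became negative. This one argument covers exact and inexact clients, keeps the stated constants, and removes one of the three conditions on the number of local steps.
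\end{abstract}

\section{Introduction}
In Federated Learning (FL), clients train a model together while their data stay on their own devices. When the data differ too much for one model to serve everyone, a common remedy is to share a block of parameters $\theta$ and let each client $m$ choose the remaining block $w$ for its own loss $f_m$:
\[
    \textrm{find } \theta^*, w_1^*, w_2^*,\dotsc\ \textrm{ s.t. }\ f_m(\theta^*,w_m^*)=\min_{\theta,w} f_m(\theta,w)\ \textrm{ for all } m.
\]
Mishchenko et al.~\cite{migh} showed that when this problem has a solution, data heterogeneity causes no slowdown. This paper simplifies the proof of that result.

\subsection{Motivation and formulation}
A client that receives $\theta$ would ideally compute a minimizer $w_m^*(\theta)$ of $f_m(\theta,\cdot)$ and report the gradient in the shared block at that point. With clients drawn from a distribution $\cD$, the task of the server is to solve
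\begin{equation}\label{eq:problem}
    F(\theta)=0,\qquad\textrm{where}\quad F(\theta)=\mathbb{E}_{m\sim\cD}[F_m(\theta)],\quad F_m(\theta)=\nabla_1 f_m(\theta,w_m^*(\theta)).
\end{equation}
The method proposed in \cite{migh} is Fine-tuning Followed by Global Gradient (FFGG). Its main guarantee is
\begin{equation}\label{eq:target}
    \min_{r<R}\E{\|F(\theta^r)\|^2}\le \frac{cL\|\theta^0-\theta^*\|^2}{\lrout R},
\end{equation}
where $1/L$ is a cocoercivity constant and $\lrout$ is the server stepsize. Here $c=1$ for exact fine-tuning \cite[Theorem~1]{migh}, and $c=4$ for fine-tuning by local gradient steps \cite[Theorem~2, stated formally as Theorem~6]{migh}.\footnote{Theorem numbers and comparisons refer to the arXiv version of \cite{migh}. We have not examined the proofs in the journal version.}

The difficulty lies in the second case. A client restarts its local solver in every round, so its update is biased, and the bound on the bias grows with $\|\theta^r-\theta^*\|$. The bias can in turn increase this distance. Most of the proof in \cite{migh} is spent on controlling that feedback.

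\subsection{Our objective}
We prove \eqref{eq:target} in both cases with a single argument, built from three steps:
\begin{enumerate}
    \item We follow one random client from each batch, which removes all sums over clients.
    \item We measure distances in root mean square, so that inexactness costs one triangle inequality.
    \item We suppose that the bound fails. Then the distance to the solution only decreases, and there is no feedback to control.
\end{enumerate}
For exact clients alone, the known proof is already a few lines long, and ours reduces to essentially the same computation. The simplification is that these few lines now prove the inexact case too. We do not treat the results of \cite{migh} on asynchronous training, Byzantine robustness or expected risk.

\subsection{Related work}
\paragraph{Partial personalization.} Pillutla et al.~\cite{pillutla} analyzed simultaneous and alternating updates of shared and personal parameters for nonconvex losses. The formulation, algorithm, assumptions and rate studied here are all due to Mishchenko et al.~\cite{migh}, the work closest to ours. We know of no other proof of their theorem for inexact clients.

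\paragraph{Inexact fixed-point iterations.} The usual analysis of an iteration with errors bounds the iterates and inserts that bound into a telescoping sum. It relies on quasi-Fej\'er monotonicity~\cite{combettes,liang} or on a lemma about recursive sequences~\cite{schmidt}. Separating the error from the exact step is standard. For example, Liang et al.~\cite[Lemma~6]{liang} do so, with a coefficient defined by a supremum over the trajectory.

\paragraph{Stochastic fixed-point iterations.} Cortild et al.~\cite{cortild} recently obtained residual bounds assuming finite variance at one solution. Their oracle is unbiased, so their theorems do not cover inexact fine-tuning. Their Lemma~2.3 contains, in a more general form, our preliminary observation that every zero of $F$ is shared by almost all clients.

\paragraph{Stopping rules.} Our third step borrows the idea behind the discrepancy principle for inverse problems: a noisy iteration approaches the solution for as long as its residual is large. See Hanke et al.~\cite{hanke} for the Landweber iteration, Jahn and Jin~\cite{jahn} for SGD, and Long and Zhang~\cite{long} for a mean-square version in continuous time. Vasin et al.~\cite[Section~4.4]{vasin} use the same idea for accelerated methods with inexact gradients. Our contribution is to show that it gives the FFGG theorem with its stated constants, without adding a stopping rule to the algorithm.

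\section{Theory}
\paragraph{Notation.} The losses are differentiable, and $\nabla_1$, $\nabla_2$ are their gradients in $\theta$ and $w$. The minimizers $w_m^*(\theta)$ are assumed to exist, and all objects are measurable in $m$. The starting point $\theta^0\in\R^d$ is deterministic. For a random vector $X$, we write $\rms{X}=(\mathbb{E}\|X\|^2)^{1/2}$, which is a norm.

\begin{definition}\label{def:batch}
    A finite nonempty random batch of clients $C^r$ is \emph{unbiased} if it is independent of the earlier rounds and a uniformly chosen member of it has law $\cD$.
\end{definition}
Independent draws from $\cD$ form an unbiased batch. When $\cD$ is uniform on a finite set, so do full participation and uniform sampling without replacement. The next two assumptions are those of \cite{migh}.

\begin{assumption}\label{as:coco}
    Every $F_m$ is $\frac1L$-cocoercive, that is, for all $\theta_1,\theta_2$,
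    \[
        \|F_m(\theta_1)-F_m(\theta_2)\|^2\le L\langle F_m(\theta_1)-F_m(\theta_2),\theta_1-\theta_2\rangle .
    \]
\end{assumption}

\begin{assumption}\label{as:over}
    Some $\bar\theta$ satisfies $f_m(\bar\theta,w_m^*(\bar\theta))=\min_{\theta,w}f_m(\theta,w)$ for all $m$.
\end{assumption}
Gradients vanish at a minimum, so $F_m(\bar\theta)=0$ for all $m$. Hence $\|F_m(\theta)\|\le L\|\theta-\bar\theta\|$, and the expectation in \eqref{eq:problem} exists.

\begin{algorithm}[t]
\caption{FFGG \cite{migh}}\label{alg:ffgg}
\begin{algorithmic}[1]
    \For{$r=0,1,2,\dotsc$}
        \State Draw an unbiased batch $C^r$ and send $\theta^r$ to its members
        \State Each $m\in C^r$ computes an approximation $w_m^r$ of $w_m^*(\theta^r)$
        \State Each $m\in C^r$ returns $\Delta_m^r=\nabla_1 f_m(\theta^r,w_m^r)$
        \State $\theta^{r+1}=\theta^r-\frac{\lrout}{|C^r|}\sum_{m\in C^r}\Delta_m^r$
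    \EndFor
\end{algorithmic}
\end{algorithm}

\subsection{One bound for exact and inexact clients}
Our main statement allows any local solver whose error grows at most linearly with the distance to a solution. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
    Let Assumptions~\ref{as:coco}--\ref{as:over} hold and $0<\lrout\le\frac1L$. Let $\theta^*$ be any zero of $F$ and let $D\ge\|\theta^0-\theta^*\|$. Suppose that, for some $\alpha,\beta\ge0$, the updates in Algorithm~\ref{alg:ffgg} satisfy
    \begin{equation}\label{eq:error}
        \|\Delta_m^r-F_m(\theta^r)\|\le\alpha\|\theta^r-\theta^*\|+\beta\qquad\textrm{for all } r \textrm{ and } m\in C^r,
    \end{equation}
    and put $\varepsilon=\alpha D+\beta$. Then, for every $R\ge1$,
    \begin{equation}\label{eq:main}
        \min_{r<R}\E{\|F(\theta^r)\|^2}\le\frac{LD^2}{\lrout R}+L\varepsilon\,(2D+\lrout\varepsilon).
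    \end{equation}
\end{theorem}
Exact clients have $\alpha=\beta=0$. With $D=\|\theta^0-\theta^*\|$, this gives \eqref{eq:target} with $c=1$, which is Theorem~1 of \cite{migh}. In general, $\varepsilon$ is the error bound at the \emph{initial} distance, so nothing about the later iterates has to be known. Local gradient steps make $\varepsilon$ exponentially small, which yields the second case.

\begin{theorem}[Informal]\label{th:informal}
    In addition to Assumptions~\ref{as:coco}--\ref{as:over}, suppose that the losses are smooth and strongly convex in $w$ and that $w_m^*$ grows at most linearly. Then $\mathcal{O}(\log R)$ local gradient steps per round suffice for \eqref{eq:target} to hold with $c=4$.
\end{theorem}
The precise version is Theorem~\ref{th:formal} in Appendix~\ref{app:inexact}. It contains Theorem~6 of \cite{migh}.

\subsection{Benefit of working with the minimum}
The proof in \cite{migh} expands the inexact step, applies Young's inequality, and bounds two error terms separately. It then sums over rounds and estimates four accumulated terms inside an induction, with the aim of showing $\mathbb{E}\|\theta^r-\theta^*\|^2\le4D^2$. Finally, it substitutes this back to bound the average residual. As printed, the induction assumes the bound $D^2$ in earlier rounds and concludes $4D^2$, so it does not close. Our proof shows that the stated result is nevertheless correct.

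A bound on the average must account for rounds with a small residual, in which the bias can push the iterates away. A bound on the minimum need not, since one such round already proves the claim. We therefore assert nothing about the average for inexact clients, and neither does the statement in \cite{migh}. Remark~\ref{rem:average} shows that a Gr\"onwall argument for the average, starting from the same one-step estimate, would lose the constant~$4$.

\section{Conclusion}
The convergence of FFGG, with exact or inexact clients, follows from expanding one square and applying Jensen's inequality and the triangle inequality. No separate bound on the trajectory is needed, and the local solver enters only through the number $\varepsilon$. It would be interesting to see whether inexact clients can be handled as briefly in asynchronous training.

\begin{thebibliography}{10}

\bibitem{combettes}
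P.~L. Combettes.
Quasi-Fej\'erian analysis of some optimization algorithms.
In \emph{Inherently Parallel Algorithms in Feasibility and Optimization and their Applications}, pages 115--152. Elsevier, 2001.

\bibitem{cortild}
D.~Cortild, C.~Cartis, and J.~Peypouquet.
Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance.
arXiv:2604.22581, 2026.

\bibitem{hanke}
M.~Hanke, A.~Neubauer, and O.~Scherzer.
A convergence analysis of the Landweber iteration for nonlinear ill-posed problems.
\emph{Numerische Mathematik}, 72:21--37, 1995.

\bibitem{jahn}
T.~Jahn and B.~Jin.
On the discrepancy principle for stochastic gradient descent.
arXiv:2004.14625, 2020.

\bibitem{liang}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
Convergence rates with inexact non-expansive operators.
arXiv:1404.4837, 2014.

\bibitem{long}
H.~Long and Y.~Zhang.
Stochastic asymptotical regularization for nonlinear ill-posed problems.
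arXiv:2211.07162, 2022.

\bibitem{migh}
K.~Mishchenko, R.~Islamov, E.~Gorbunov, and S.~Horv\'ath.
Partially personalized federated learning: Breaking the curse of data heterogeneity.
arXiv:2305.18285, 2023. Journal version in \emph{Transactions on Machine Learning Research}, 2025.

\bibitem{pillutla}
K.~Pillutla, K.~Malik, A.~Mohamed, M.~Rabbat, M.~Sanjabi, and L.~Xiao.
Federated learning with partial model personalization.
In \emph{International Conference on Machine Learning}, pages 17716--17758, 2022.

\bibitem{schmidt}
M.~Schmidt, N.~Le~Roux, and F.~Bach.
Convergence rates of inexact proximal-gradient methods for convex optimization.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{vasin}
A.~Vasin, A.~Gasnikov, P.~Dvurechensky, and V.~Spokoiny.
Accelerated gradient methods with absolute and relative noise in the gradient.
arXiv:2102.02921, 2021.

\end{thebibliography}

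\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{proof}
    Averaging Assumption~\ref{as:coco} at the pair $\theta^*,\bar\theta$ gives $\mathbb{E}_{m}\|F_m(\theta^*)\|^2\le L\langle F(\theta^*),\theta^*-\bar\theta\rangle=0$. Thus $F_m(\theta^*)=0$ for almost every $m$. For these $m$ and all $\theta$, Assumption~\ref{as:coco} and $\lrout\le\frac1L$ give
    \begin{equation}\label{eq:step}
    \begin{aligned}
        \|\theta-\theta^*-\lrout F_m(\theta)\|^2
        &=\|\theta-\theta^*\|^2-2\lrout\langle F_m(\theta),\theta-\theta^*\rangle+\lrout^2\|F_m(\theta)\|^2\\
        &\le\|\theta-\theta^*\|^2-\tfrac{\lrout}{L}\|F_m(\theta)\|^2 .
    \end{aligned}
    \end{equation}

    Let $s$ be the left-hand side of \eqref{eq:main} and let $d_r=\rms{\theta^r-\theta^*}$. Consider a round $r<R$ with $d_r\le D$, and choose $m$ uniformly from $C^r$. This $m$ has law $\cD$ and is independent of $\theta^r$, so Jensen's inequality gives $\mathbb{E}\|F_m(\theta^r)\|^2\ge\mathbb{E}\|F(\theta^r)\|^2\ge s$. Also, $\theta^{r+1}$ is the average of $\theta^r-\lrout\Delta_m^r$ over the choice of $m$. Using in turn Jensen's inequality, the triangle inequality with \eqref{eq:error}, and \eqref{eq:step}, we get
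    \begin{equation}\label{eq:chain}
    \begin{aligned}
        d_{r+1}
        &\le\rms{\theta^r-\theta^*-\lrout\Delta_m^r}\\
        &\le\rms{\theta^r-\theta^*-\lrout F_m(\theta^r)}+\lrout(\alpha d_r+\beta)
        \le\sqrt{d_r^2-\tfrac{\lrout}{L}s}+\lrout\varepsilon .
    \end{aligned}
    \end{equation}
    The radicand is nonnegative by \eqref{eq:step} and is at most $D^2$. Squaring gives
    \[
        d_{r+1}^2\le d_r^2-\delta,\qquad\textrm{where}\quad\delta=\tfrac{\lrout}{L}s-\lrout\varepsilon\,(2D+\lrout\varepsilon).
    \]

    If \eqref{eq:main} fails, then $\delta>D^2/R\ge0$. The condition $d_r\le D$ holds at $r=0$ and then passes from each round to the next. Therefore $d_R^2\le D^2-R\delta<0$, which is impossible.
\end{proof}

\section{Algorithm~\ref{alg:ffgg} with local gradient steps}\label{app:inexact}
As in \cite[Appendix~B]{migh}, each client now starts from zero and takes $\tau$ gradient steps:
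\begin{equation}\label{eq:local}
    w_m^{r,0}=0,\qquad w_m^{r,i+1}=w_m^{r,i}-\lrin\nabla_2f_m(\theta^r,w_m^{r,i}),\qquad w_m^r=w_m^{r,\tau}.
\end{equation}
Fix a zero $\theta^*$ of $F$. We use the two further assumptions on which the analysis in \cite{migh} rests; see also Remark~\ref{rem:hyp}.

\begin{assumption}\label{as:local}
    For all $m$ and $\theta$, the function $f_m(\theta,\cdot)$ is $\mu_w$-strongly convex with $\mu_w>0$, and the maps $\nabla_1f_m(\theta,\cdot)$ and $\nabla_2f_m(\theta,\cdot)$ are $L_w$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:growth}
    For some $A,C\ge0$, we have $\|w_m^*(\theta)\|\le A\|\theta-\theta^*\|+C$ for all $m$ and $\theta$.
\end{assumption}

\begin{theorem}\label{th:formal}
    Let Assumptions~\ref{as:coco}--\ref{as:growth} hold, and run Algorithm~\ref{alg:ffgg} with \eqref{eq:local}, $\lrin=\frac1{L_w}$ and $0<\lrout\le\frac1L$. Let $D>0$ satisfy $D\ge\|\theta^0-\theta^*\|$, and put $a=\frac{2L_wA}{L}$ and $b=\frac{2L_wC}{L}$. If
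    \begin{equation}\label{eq:tau}
        \tau\ge\frac{2L_w}{\mu_w}\max\left\{\log (aR),\ \log\frac{bR}{D}\right\},
    \end{equation}
    where $\log0=-\infty$, then
    \[
        \min_{r<R}\E{\|F(\theta^r)\|^2}\le\frac{4LD^2}{\lrout R}.
    \]
\end{theorem}
Theorem~6 of \cite{migh} is the case $\lrout=\frac1L$ and $D=\|\theta^0-\theta^*\|$, with $D$ written as $r_0$. (If $\theta^0=\theta^*$, the left-hand side is zero.) That theorem also requires $\tau\ge\frac{L_w}{\mu_w}\log\frac{b^2R}{D^2}$, which we do not need.

\begin{proof}
    We check \eqref{eq:error} using the textbook contraction of gradient descent, whose proof we recall. Write $h=f_m(\theta^r,\cdot)$ and $w^*=w_m^*(\theta^r)$. For any $w$, let $w^+=w-\frac{1}{L_w}\nabla h(w)$. Smoothness gives $h(w^*)\le h(w^+)\le h(w)-\frac1{2L_w}\|\nabla h(w)\|^2$, so by strong convexity
    \[
        \langle\nabla h(w),w-w^*\rangle\ge\tfrac1{2L_w}\|\nabla h(w)\|^2+\tfrac{\mu_w}{2}\|w-w^*\|^2 .
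    \]
    Expanding the square yields $\|w^+-w^*\|^2\le(1-\frac{\mu_w}{L_w})\|w-w^*\|^2$. With $q=e^{-\mu_w\tau/(2L_w)}$, it follows that
    \[
        \|\Delta_m^r-F_m(\theta^r)\|\le L_w\|w_m^{r,\tau}-w^*\|\le L_wq\|w^*\|\le\tfrac{Lq}{2}\bigl(a\|\theta^r-\theta^*\|+b\bigr).
    \]
    So Theorem~\ref{th:main} applies with $\varepsilon=\frac{Lq}{2}(aD+b)$. Condition \eqref{eq:tau} says that $qa\le\frac1R$ and $qb\le\frac DR$, whence $\lrout\varepsilon\le\frac DR\le D$. The last term in \eqref{eq:main} is therefore at most $\frac{3LD^2}{\lrout R}$.
\end{proof}

The proofs are now complete. The remarks below concern the scope of the result.

\begin{remark}
    The same proof applies to any local solver that shrinks the distance to $w_m^*(\theta^r)$ by the factor $q$. Moreover, \eqref{eq:chain} uses \eqref{eq:error} only in root mean square. A random initialization, drawn independently of the batch and with $\rms{w_m^{r,0}}\le\sigma$, is thus covered by replacing $C$ with $C+\sigma$.
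\end{remark}

\begin{remark}\label{rem:hyp}
    Assumption~\ref{as:over} and the Lipschitz continuity of $\nabla_2f_m(\theta,\cdot)$ are hypotheses of Theorem~2 in \cite{migh} and are used in its proof, although they are not spelled out again in Theorem~6 there. Neither can be omitted.

    For the first, take two equally likely clients $f_\pm=\frac12(\theta\mp1)^2+\frac12w^2$, batches of size one, and $L=\lrout=\theta^0=1$. Then $|F(\theta^r)|=|\theta^r|=1$ for all $r$.

    For the second, take one client $f=(w-\frac\theta2)^2+\frac{\theta^2}{4}$. All other conditions hold with $L=A=\frac12$, $L_w=\mu_w=1$ and $C=0$. For every even $\tau$, the iteration \eqref{eq:local} returns $0$, so $\lrout=\frac1L$ gives $\theta^{r+1}=-\theta^r$.
\end{remark}

\begin{remark}\label{rem:average}
    Let $\lrout=\frac1L$, $qa=\frac1R$ and $qb=\frac DR$, and write $s_r=\frac{\lrout}{L}\mathbb{E}\|F(\theta^r)\|^2$. Without the condition $d_r\le D$, the argument for \eqref{eq:chain} gives
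    \[
        d_{r+1}\le\sqrt{d_r^2-s_r}+\frac{d_r+D}{2R}.
    \]
    These inequalities are satisfied by the numbers $d_r=\bigl(2(1+\frac1{2R})^r-1\bigr)D$ for $r<R$ and $d_R=0$, together with $s_r=0$ for $r<R-1$ and $s_{R-1}=d_{R-1}^2$. As $R\to\infty$, both $d_{R-1}^2$ and $\sum_{r<R}s_r$ tend to $(2\sqrt e-1)^2D^2>5D^2$. Hence this recursion alone implies neither $d_r^2\le4D^2$ nor a bound on the average residual with constant $4$, even though it gives that constant for the minimum.
\end{remark}

\end{document}
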